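# Interpolation with Conditional Mutual Information Polynomial in the Primal and Dual VC Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional mutual information (CMI) bounds, for conventional learning and for meta-learning, are sharp only if some accurate learner has small CMI. For a general class of VC dimension $d$, the best published bound for a learner that fits $n$ examples is $O(d\log n)$. This paper constructs, for every class, a randomized learner that fits every realizable sample and has CMI polynomial in $d$ and the dual VC dimension $d^*$, for every $n$ and every supersample. The bound concerns the entire output, not just its losses on the supersample, and it is never larger than $2^{O(d)}$. The main tool is a selection theorem for arbitrary zero-sum games whose strategies are small subsets of the data. An entry between the lower and upper values can be chosen with total Hellinger sensitivity to deletions independent of the number of examples. As an application, CMI certifies a meta-generalization loss of order $1/N+1/M$ for $N$ tasks with $M$ examples each.

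## I. Introduction

The CMI of a learner measures how much its output reveals about which half of a supersample was used for training [2]. Rezazadeh, Jose, Durisi and Simeone [1] extended this measure to meta-learning. They bounded the meta-generalization gap by two CMI terms, one for the environment and one for the task. Such bounds raise a basic question. If a problem is learnable, can it be learned with small CMI?

The question is hard even for one noiseless binary classification task. There, the optimal risk is of order $d/n$ [18], and a learner with no training errors has risk at most its CMI divided by $n\ln2$. To certify the rate $1/n$, the CMI must stay bounded as $n$ grows. To be informative for large models, it must also grow moderately with their dimension.

*Related Work:* Steinke and Zakynthinou [2] found an empirical risk minimizer with CMI at most $d\ln n+2$, and conjectured that $O(d)$ is achievable [3]. Haghifam, Dziugaite, Moran and Roy [4] showed that proper learners cannot attain any bound depending only on $d$. They also showed that a stable compression scheme [6] of size $k$ has CMI $O(k)$. Stable schemes of size $O(d)$, however, do not always exist [7]. Hanneke and Wang [5] obtained $O(d)$ for the smaller *evaluated* CMI, which observes only the losses on the supersample. They left the CMI itself open.

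Ordinary sample compression schemes exist with size polynomial in $d$ and $d^*$ [8], and even with size $O(d^2\log^2d)$ [9]. Their CMI bounds retain a factor $\log n$, because the choice of the retained examples can disclose many others.

*Contributions:* We remove the dependence on $n$ while keeping the bound polynomial in $d$ and $d^*$. The proof has two parts.

1. We introduce *saddle queries* and show that every such query can be answered stably. This part needs no VC assumption.
2. We show that polynomially many saddle queries suffice to fit any realizable sample.

The second part builds on Cai et al. [9]. The cell representatives, the game played within cells, and the entropy potential are theirs. Their compressor solves this game with unrestricted access to the sample. Our additions are a way to solve it through saddle queries, and a sampling argument that reduces exponentially many cells to polynomially many. In the first part, the count of critical sets follows the random sampling method of Clarkson and Shor [11] and resembles the minimal fragments of Park and Pham [12].

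We do not prove the conjectured bound $O(d)$. Our polynomial has large degree, and we make no claim about running time.

## II. Problem Definition

*Losses and ensembles:* Let $\ell:\mathcal W\times\mathcal Z\to\{0,1\}$ be a loss function. Let $d$ and $d^*$ be the VC dimensions of $\{\ell(w,\cdot)\}_{w}$ and $\{\ell(\cdot,z)\}_{z}$, and set
$$v=\max\{d,d^*,2\}.$$
Assouad's inequality [14] gives $v\le2^{d+1}$. For binary classification with the 0–1 loss, $d$ is the usual VC dimension, and $d^*$ is at most twice the usual dual VC dimension plus one.

An *ensemble* is a finitely supported distribution $\rho$ on $\mathcal W$. We extend $\ell$ to distributions in either argument by averaging. A finite set $D\subseteq\mathcal Z$ is *realizable* if some $w$ has zero loss on it. An ensemble *fits* $D$ if $\ell(\rho,z)\le1/3$ for all $z\in D$. In classification, its majority vote then labels $D$ correctly.

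*CMI:* A supersample is an array $\tilde z=(z_{i,0},z_{i,1})_{i\le n}$. A uniform vector $S\in\{0,1\}^n$ selects the training data $\tilde z(S)=(z_{i,S_i})_{i\le n}$. For a learner $\mathcal A$, we bound $\mathrm I(\mathcal A(\tilde z(S));S)$ for each fixed $\tilde z$. The CMI is the average of this quantity over an i.i.d. supersample. For fixed $\tilde z$, our outputs are discrete. When averaging over $\tilde z$ we assume measurability, which is automatic if $\mathcal Z$ is countable.

For losses in $[0,1]$, the expected risk $L$ and the expected training loss $\widehat L$ satisfy [2]
$$L\le2\widehat L+\frac{3\,\mathrm{CMI}}n,\qquad\text{and}\qquad L\le\frac{\mathrm{CMI}}{n\ln2}\ \text{ if }\widehat L=0.\tag{1}$$

*Two standard facts:* By the Sauer–Shelah lemma, a finite set $Y$ carries at most $(|Y|+1)^d$ loss patterns. Also, if $\mathcal F$ is a binary class of VC dimension at most $v$ and $X_1,\dots,X_m$ are i.i.d., then [13, Thm. 8.3.23]
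$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i}f(X_i)-\mathbb Ef(X_1)\Big|\le c_1\sqrt{v/m},\tag{2}$$
where $c_1$ is an absolute constant. In particular, every distribution on $D$ can be replaced by one on at most $m$ points of $D$, changing every loss by at most $c_1\sqrt{v/m}$.

## III. A Query-Based Framework

### A. Stability under Deletions

For discrete distributions, let $h^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. A randomized rule whose output on the set $D$ has law $P_D$ is *$\gamma$-stable* if
$$\sum_{z\in D}h^2(P_D,P_{D\setminus\{z\}})\le\gamma\qquad\text{for every finite }D.$$
Appendix C shows that this property composes adaptively and controls the CMI.

### B. Saddle Queries

A *query of size $k$* is a function $\varphi(a,b)$ of two subsets of $\mathcal Z$, each of size at most $k$, with values in a linearly ordered set. An *answer* on $D$ is a pair of such subsets of $D$. It is *valid* if
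$$\max_{a'}\min_{b'}\varphi(a',b')\le\varphi(a,b)\le\min_{b'}\max_{a'}\varphi(a',b'),\tag{3}$$
where $a',b'$ range over subsets of $D$ of size at most $k$. Such an entry is known as a pseudo-saddlepoint [10]. If $\varphi$ depends on only one argument, a valid answer optimizes it.

Either end of the interval in (3) may be sensitive to many deletions. We exploit the freedom to answer anywhere between the two.

## IV. A CMI Bound for All VC Classes

### A. Main Result

**Theorem 1.** *There is an absolute constant $c$ with the following property. For every binary loss of finite VC dimension, there is a randomized learner $\mathcal A$, with ensembles as outputs, such that:*

1. *on every realizable training set, the output fits that set with probability one;*
2. *for every $n$ and every supersample $\tilde z$, realizable or not,*
$$\mathrm I\big(\mathcal A(\tilde z(S));S\big)\le v^{c}.\tag{4}$$

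For classification, the majority vote of the output has no training errors on realizable data. By data processing and (1), its expected risk under any realizable distribution is at most $v^c/(n\ln2)$. The right side of (4) is at most $2^{c(d+1)}$. Improperness is unavoidable in general, by [4].

### B. Two Propositions

The first proposition holds for arbitrary payoffs.

**Proposition 1.** *For every query of size $k\ge1$ and every $\zeta\in(0,1)$, there is a $(64k^2/\zeta)^7$-stable answering rule that is valid, on every finite set, with probability at least $1-\zeta$.*

*Proof:* See Appendix A. ∎

The rule thins the data repeatedly until nothing remains. At each stage it keeps a few examples so that the interval (3) does not expand. It keeps at most $2k$ examples in total, and each is likely to come from a short list.

**Proposition 2.** *There are an integer $Q\le v^{O(1)}$ and a randomized procedure that accesses $D$ only through at most $Q$ adaptive queries of size at most $Q$, with the following guarantee. Suppose that $D$ is realizable, and that each query is answered with fresh randomness by a fixed rule that is valid with probability at least $1-1/Q$. Then the procedure outputs an ensemble that fits $D$ with probability at least $1/2$.*

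*Proof:* See Appendix B. ∎

Appendix C combines these results to prove Theorem 1.

## V. Examples

*Parametric classifiers:* Suppose that a label is computed from $p$ real parameters and $q$ real inputs using at most $t$ arithmetic operations and comparisons. Then $d=O(pt)$ by [17]. Exchanging parameters and inputs gives $d^*=O(qt)$. Theorem 1 therefore gives an interpolating learner with CMI $(t(p+q))^{O(1)}$ at every sample size. This covers ReLU networks.

*Meta-learning:* As in [1], the meta-learner receives $M$ examples from each of $N$ independent tasks and outputs a hyperparameter $U$. The meta-generalization loss $\mathrm L(U)$ is the expected risk of the base-learner after training on $M$ examples from a new task.

Let $\{\mathcal H_u\}$ be binary classes of VC dimension at most $d_1$. Set $\ell_M(u,z^M)=0$ if some member of $\mathcal H_u$ labels the data set $z^M$ correctly, and $\ell_M(u,z^M)=1$ otherwise. Suppose that $\ell_M$ has VC dimension at most $d_2$, where $d_1,d_2\ge1$.

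**Corollary 1.** *If some $u$ satisfies $\ell_M(u,Z^M)=0$ almost surely, then there are a meta-learner and a base-learner, not depending on the environment, with*
$$\mathbb E[\mathrm L(U)]\le\frac{2^{O(d_2)}}N+\frac{2^{O(d_1+d_2)}}M.$$

*Proof:* Apply Theorem 1 to $\ell_M$, treating each data set as one example. By (2) for the dual class, the resulting ensemble can be approximated within $1/3$ by a list $U$ of $2^{O(d_2)}$ hyperparameters. Choose this list as a function of the ensemble. The union $\mathcal H_U$ of the listed classes has VC dimension $O(d_1+d_2)$, and it realizes every meta-training data set.

By the second inequality in (1), a new data set is unrealizable in $\mathcal H_U$ with probability at most $2^{O(d_2)}/N$. As base-learner, use the majority vote from Theorem 1 for $\mathcal H_U$. Its expected training loss is at most this probability. Its CMI is $2^{O(d_1+d_2)}$ on every task, since (4) also covers unrealizable data. The first inequality in (1) completes the proof. ∎

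The environment-level CMI used here conditions on the within-task selections, whereas the corresponding term in [1] includes information about them.

## VI. Conclusion

Every VC class has an interpolating learner whose CMI is polynomial in its primal and dual dimensions, uniformly in the sample size. The dual dimension enters the argument only when cells are sampled in Lemma 3. Whether a bound polynomial in $d$ alone holds, or the conjectured $O(d)$, is not settled here.

## Appendix A: Proof of Proposition 1

### 1) The rule

Set
$$\theta=\frac{\zeta}{64k^2},\qquad p_0=1-\theta,\qquad p_j=\theta^{2^j}\ \ (j\ge1),$$
$$\zeta_j=\frac{\zeta}{2^{j+3}k},\qquad m_j=\lceil4k/\zeta_j\rceil\qquad(j\ge0).$$
Since $m_j\le2^j/\theta$, we have
$$m_jp_{j+1}\le p_j.\tag{5}$$

Each example has two *tokens*, and $E=D\times\{+,-\}$ is the set of all tokens. For $F\subseteq E$, let $F^\pm=\{z:(z,\pm)\in F\}$. Give the tokens independent uniform marks in $(0,1)$, and let $E_j$ contain those with mark at most $p_j$. The sets $E_j$ decrease and are eventually empty.

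A *state* is a token set $T$ with $|T^+|,|T^-|\le k$. The game $(T,F)$ has payoff $\varphi$. Its rows $a$ and columns $b$ are the sets of size at most $k$ with
$$T^+\subseteq a\subseteq T^+\cup F^+,\qquad T^-\subseteq b\subseteq T^-\cup F^-.$$
Write $\mathrm{lo}(T,F)\le\mathrm{hi}(T,F)$ for its max-min and min-max values.

A nonempty token set $X$, disjoint from $F$, is *critical* for $(T,F)$ in either of two cases:

- all its tokens are positive, and $\mathrm{lo}(T,F\cup X\setminus\{e\})<\mathrm{lo}(T,F\cup X)$ for every $e\in X$;
- all its tokens are negative, and $\mathrm{hi}(T,F\cup X\setminus\{e\})>\mathrm{hi}(T,F\cup X)$ for every $e\in X$.

Let $\Lambda(T,F,F')$ be the union of the critical sets contained in $F'$.

The rule starts from $T_0=\emptyset$ and breaks all ties using a fixed order on $\mathcal Z$. At level $j$, it chooses a row attaining $\mathrm{lo}(T_j,E_j)$ and a column attaining $\mathrm{hi}(T_j,E_j)$. Let $O_j\supseteq T_j$ consist of the positive tokens of that row and the negative tokens of that column.

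Starting from $T=T_j$, the rule repeatedly adds to $T$ the first token $e\in O_j\setminus T$ satisfying
$$\Pr\big(e\in\Lambda(T,E_{j+1},E_j)\mid E_j\big)\ge\zeta_j.\tag{6}$$
Here $T$ and $e$ are held fixed in the probability. When no such token remains, it sets $T_{j+1}=T$. Level $j$ thus depends only on $(T_j,E_j)$. The answer is $(T^+,T^-)$ for the final state $T$.

### 2) Validity

With probability at least $1-2k\theta\ge1-\zeta/2$, the set $E_0$ contains the tokens of a fixed optimal row and a fixed optimal column of $(\emptyset,E)$. The interval $[\mathrm{lo},\mathrm{hi}]$ of $(\emptyset,E_0)$ then lies within that of $(\emptyset,E)$.

At the end of level $j$, every token of $O_j\setminus T_{j+1}$ fails (6). With probability at least $1-2k\zeta_j$, none of them belongs to $\Lambda(T_{j+1},E_{j+1},E_j)$. On this event, consider the sets $X$ of positive tokens in $O_j\setminus(T_{j+1}\cup E_{j+1})$ that satisfy
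$$\mathrm{lo}(T_{j+1},E_{j+1}\cup X)\ge\mathrm{lo}(T_j,E_j).$$
The set of all those tokens qualifies: it makes the chosen row available, and every column of the new game is a column of the old one. A minimal qualifying set is either empty or critical, so it is empty. Hence $\mathrm{lo}(T_{j+1},E_{j+1})\ge\mathrm{lo}(T_j,E_j)$. Symmetrically, $\mathrm{hi}$ does not increase.

Since $\sum_j2k\zeta_j=\zeta/2$, all the intervals are nested with probability at least $1-\zeta$. The last interval is the single value $\varphi(T^+,T^-)$, so the answer is then valid.

### 3) Few histories are likely

Fix a state $T$, and let $F$ contain each token independently with probability $p$. If $X$ is a positive critical set and $F'=F\cup X$, then $X$ lies in every optimal row of $(T,F')$. Given $F'$, there are therefore at most $\binom ks$ choices of $X$ of size $s$. Moreover,
$$\Pr(F=F'\setminus X)=\Pr(F=F')\big((1-p)/p\big)^s.$$
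Summing over $F'$ and $s$ shows that the expected number of positive critical sets is at most $p^{-k}$. The same holds for negative ones, and each critical set has at most $k$ tokens. Thus the numbers $x_j(T,e)=\Pr(e\in\Lambda(T,E_{j+1},E))$ satisfy
$$\sum_ex_j(T,e)\le2k\,p_{j+1}^{-k}.\tag{7}$$

We next claim that, for fixed $j,T,e$,
$$\Pr\big(\text{(6) holds}\big)\le\big(m_jx_j(T,e)\big)^{4k}.\tag{8}$$
By (5), we can generate $E_j$ as the union of $m_j$ independent samples $F_1,\dots,F_{m_j}$ of rate $p_{j+1}$ and one further independent sample. Each pair $(E_j,F_i)$ has the law of $(E_j,E_{j+1})$. Let $B$ count the indices $i$ with $e\in\Lambda(T,F_i,E)$.

If (6) holds, then $\mathbb E[B\mid E_j]\ge4k$. As $\binom B{4k}\ge B-4k+1$, this gives $\mathbb E[\binom B{4k}\mid E_j]\ge1$. Unconditionally, $\mathbb E\binom B{4k}=\binom{m_j}{4k}x_j(T,e)^{4k}$. Markov's inequality proves (8).

The *history* $H$ lists the added tokens in order, together with their levels. It has at most $2k$ entries and determines the answer. Let $H_j$ be the part with levels at most $j$. For a history $\tau$, let $\Delta(\tau)$ be its largest level, with $\Delta(\emptyset)=0$.

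Let $\tau=((j_s,e_s))_{s\le r}$, and put
$$y_s=\min\{1,\ m_{j_s}x_{j_s}(\{e_1,\dots,e_{s-1}\},e_s)\}.$$
By (8) and $r\le2k$,
$$\Pr(H_j=\tau)\le\min_sy_s^{4k}\le\prod_sy_s^2.$$
Take square roots and sum over the entries, starting with the last. By (7) and $m_l\le1/p_{l+1}$, for all $i,j\ge0$,
$$\sum_{\tau:\Delta(\tau)\le i}\sqrt{\Pr(H_j=\tau)}\le\Big(1+\sum_{l\le i}2km_lp_{l+1}^{-k}\Big)^{2k}\le p_{i+1}^{-6k^2}=\theta^{-12k^22^i}.\tag{9}$$

### 4) Stability

Define vectors $X_j\in\mathbb R^D$ by
$$X_j(z)=\frac{\mathbf 1\{z\text{ has no token in }E_j\}}{(1-p_j)^2}.$$
Running the rule on $D\setminus\{z\}$ is the same as conditioning on $z$ having no token in $E_0$. The likelihood ratio of the history on $D\setminus\{z\}$ to that on $D$ is therefore $\mathbb E[X_0(z)\mid H]$. Since $h^2\le\chi^2$, it suffices to bound $\mathbb E\|g(H)\|^2$, where
$$g(H)=\mathbb E[X_0-\mathbf 1\mid H].$$

Let $u(\tau)=g(\tau)/\|g(\tau)\|$, and set $u(\tau)=0$ where this is undefined. Put $\xi_j=X_j-X_{j+1}$ and $A_j=\langle u(H),\xi_j\rangle$. Since $X_j\to\mathbf 1$, Jensen's inequality gives
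$$\mathbb E\|g(H)\|^2\le\mathbb E\Big(\sum_j|A_j|\Big)^2.\tag{10}$$

Condition on $\mathcal F_{j+1}=\sigma(E_{j+1},E_{j+2},\dots)$. The coordinates of $\xi_j$ are then independent. Each is either zero or has the form $(r_j-B)/(1-p_j)^2$, where $B$ is Bernoulli with mean $r_j\le2p_j$. For a Bernoulli variable of mean $r\le1/2$, the Kearns–Saul inequality [15] implies
$$\mathbb Ee^{s(B-r)}\le\exp\Big(\frac{s^2}{4\ln(1/r)}\Big)\qquad(s\in\mathbb R).$$
Use this for $j\ge1$, where $\ln(1/r_j)\ge2^j$, and use Hoeffding's lemma for $j=0$. It follows that $\langle u,\xi_j\rangle$ is subgaussian with variance proxy
$$\sigma_j^2=\theta^{-4}2^{-j}$$
for every $\mathcal F_{j+1}$-measurable vector $u$ of norm at most one. In particular, $\mathbb E\exp(\langle u,\xi_j\rangle^2/(4\sigma_j^2))\le\sqrt2$.

Given $\mathcal F_{j+1}$, the prefix $H_j$ determines all of $H$. Hence, on the event $H_j=\tau$, the vector $u(H)$ equals an $\mathcal F_{j+1}$-measurable vector. By Cauchy–Schwarz,
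$$\mathbb E\Big[\mathbf 1\{H_j=\tau\}e^{A_j^2/(8\sigma_j^2)}\Big]\le2^{1/4}\sqrt{\Pr(H_j=\tau)}.$$
Set $\kappa=13k^2\ln(1/\theta)$ and $\Delta_j=\Delta(H_j)$. Summing with (9) yields
$$\mathbb E\exp\Big(\frac{A_j^2}{8\sigma_j^2}-\kappa2^{\Delta_j}\Big)\le2^{1/4}\sum_{i\ge0}\theta^{k^22^i}\le1.$$
Let $V_j$ be the positive part of the exponent on the left. Then $\mathbb EV_j\le1$, and
$$|A_j|\le\sqrt8\,\theta^{-2}\Big(\sqrt\kappa\,2^{(\Delta_j-j)/2}+2^{-j/2}\sqrt{V_j}\Big).$$

The sequence $\Delta_j$ takes at most $2k+1$ values and satisfies $\Delta_j\le j$. Thus $\sum_j2^{(\Delta_j-j)/2}\le3.5(2k+1)$. By Minkowski's inequality, (10) is at most
$$\big(40k\theta^{-2}\sqrt\kappa\big)^2=20800\,k^4\theta^{-4}\ln(1/\theta)\le\theta^{-7}.$$
The last step uses $k^2\le1/(64\theta)$ and $\theta\le1/64$. ∎

## Appendix B: Proof of Proposition 2

Fix a well-order on $\mathcal W$. The *cells* of a finite set $Y\subseteq\mathcal Z$ are the classes of parameters that have the same loss pattern on $Y$. Let $\mathrm{Pool}(Y)$ contain the first parameter of each cell. Write $\mathrm{Ent}$ for Shannon entropy, and $\mathrm{Ent}_Y(\rho)$ for the entropy of the cell masses of $\rho$. "Loss at most $\varepsilon$ on $D$" always means at every point of $D$.

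For an integer $K\ge v$, put $\delta=1/(32K)$. Let $m$ be the least integer with $c_1\sqrt{v/m}\le\delta^2/200$. Put $\eta=1/(30000m)$, and let $k$ be the least integer with $c_1\sqrt{v/k}\le\eta\delta$. Both $m$ and $k$ are $K^{O(1)}$. We can therefore take $K$ to be a sufficiently large constant multiple of $v^2$, so that
$$K/4>v\ln(Kmk+1).\tag{11}$$
Assume throughout that each answer is invalid with probability at most $\delta/(20000m)$.

### 1) Convex feasibility

**Lemma 1.** *Let $f_a$, indexed by sets $a$ of size at most $k$, be convex functions on the distributions over a finite set $\mathcal C$. Suppose that they are $1$-Lipschitz in $\ell_1$. Call $\pi$ $\varepsilon$-feasible if $f_a(\pi)\le\varepsilon$ for all such $a\subseteq D$. Given $\varepsilon$ and $\alpha>0$, a routine with at most $1+2\alpha^{-2}\ln|\mathcal C|$ queries does one of the following whenever its answers are valid:*

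- *it correctly reports that no distribution is $\varepsilon$-feasible;*
- *it returns an $(\varepsilon+\alpha)$-feasible distribution whose entropy is at least that of every $\varepsilon$-feasible one.*

*Proof:* Let $\pi$ maximize entropy subject to $f_a\le\varepsilon$ for the sets $a$ received so far. If these constraints cannot be met, report infeasibility. Otherwise query for a set $a$ maximizing $f_a(\pi)$. Return $\pi$ if $f_a(\pi)\le\varepsilon+\alpha$, and repeat otherwise.

Successive iterates satisfy $\|\pi-\pi'\|_1>\alpha$. Entropy is $1$-strongly concave in $\ell_1$, by Pinsker's inequality, so each repetition lowers it by at least $\alpha^2/2$. ∎

### 2) Finding a multiplier for $m$ cells

For an ensemble $\nu$, define the nonincreasing function
$$G_\nu(w)=\nu(\{w':w'>w\})+\tfrac12\nu(\{w\}).$$
Its mean under $\nu$ is $1/2$.

Fix $\varepsilon$ and cells $C_1,\dots,C_m$ of a set $Y\subseteq D$, with repetitions allowed. A *profile* is a tuple $\mu=(\mu_i)_{i\le m}$ of ensembles, where $\mu_i$ is supported on $C_i$. Its loss is $\ell(\mu,z)=\frac1m\sum_i\ell(\mu_i,z)$. A *multiplier* is a finitely supported nonnegative measure $\lambda$ on $\mathcal Z$ of mass at most $1/\delta$. Define
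$$\mathrm{pen}_\lambda(w)=\sum_z\lambda(z)\big(\ell(w,z)-\varepsilon\big),\qquad\Phi(\mu,\lambda)=\frac1m\sum_i\max_{w\in C_i}\big[G_{\mu_i}(w)-\mathrm{pen}_\lambda(w)\big].$$
The function $\Phi$ is jointly convex.

**Lemma 2.** *A routine with at most $100m$ queries of size $k$ returns a multiplier $\lambda$ supported on at most $k$ points of $D$. If some profile has loss at most $\varepsilon-\delta$ on $D$, and all answers are valid, then there is a profile $\mu$ with*
$$\max_{z\in D}\ell(\mu,z)\le\varepsilon+0.01\delta,\qquad\Phi(\mu,\lambda)\le0.53.\tag{12}$$

*Proof:* Call $\mu$ *$\alpha$-balanced for $(a,b)$* if:

- (B1) $\ell(\mu,z)\le\varepsilon+\alpha\delta$ for all $z\in a$;
- (B2) $\Phi(\mu,\lambda)\le\frac12+\alpha$ for some multiplier $\lambda$ supported on $b$.

*Existence.* This step follows [9]. Consider the polytope of profiles supported on $\mathrm{Pool}(D)$ that have loss at most $\varepsilon$ on $D$. The bilinear payoff $g(\nu,\mu)=\frac1m\sum_i\mathbb E_{\nu_i}G_{\mu_i}$ satisfies $g(\nu,\mu)+g(\mu,\nu)=1$. By the minimax theorem, some $\mu$ in the polytope has $g(\nu,\mu)\le1/2$ for all $\nu$ in it.

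Linear programming duality gives a nonnegative measure $\lambda$ on $D$ with $\Phi(\mu,\lambda)\le1/2$. The restriction to $\mathrm{Pool}(D)$ does not affect the maxima in $\Phi$, because $G_{\mu_i}$ is nonincreasing. Averaging over the profile of loss at most $\varepsilon-\delta$ gives $\Phi(\mu,\lambda)\ge\delta\lambda(D)$. Thus $\lambda$ is a multiplier, and $\mu$ is $0$-balanced for $(D,D)$.

*Fixing quantiles.* For each $i\le m$ and each $q\in\{0.01,\dots,0.99\}$ in turn, we find a parameter $t$ and impose the *pin*
$$\mu_i(w<t)\le q\le\mu_i(w\le t).\tag{13}$$
After $s$ pins, we maintain that some profile $\mu$ obeys them all and is $\alpha$-balanced for $(D,D)$, where $\alpha=3s\eta$.

To find the next pin, let $\varphi(a,b)$ be the least $t$ for which some profile $\nu$ obeys the earlier pins, is $(\alpha+\eta)$-balanced for $(a,b)$, and has $\nu_i(w\le t)\ge q$. If there is no such $t$, let $\varphi(a,b)=\infty$. This query is defined without reference to $D$. Let $t$ be the value of a valid answer.

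By (2), the multiplier for $\mu$ can be replaced by one of equal mass on a set $b\subseteq D$ of size at most $k$, changing $\Phi$ by at most $\eta$. For this $b$ and every $a\subseteq D$, the value $\varphi(a,b)$ is at most the least $q$-quantile of $\mu_i$. The upper bound in (3) therefore gives $t\ne\infty$ and
$$\mu_i(w<t)\le q.$$

Now let $\mathcal P$ be the convex set of profiles $\nu$ that obey the earlier pins, have $\nu_i(w\le t)\ge q$, and satisfy (B2) for $b=D$ with tolerance $\alpha+\eta$. By the lower bound in (3), for every $a\subseteq D$ of size at most $k$, some member of $\mathcal P$ satisfies (B1) on $a$ with that tolerance.

Apply this to the support of an $\eta\delta$-approximation of an arbitrary distribution $p$ on $D$. We obtain $\nu\in\mathcal P$ with $\ell(\nu,p)\le\varepsilon+(\alpha+2\eta)\delta$. The minimax theorem, applied to the closure of the set of loss vectors of $\mathcal P$, then gives one $\nu\in\mathcal P$ with loss at most $\varepsilon+(\alpha+3\eta)\delta$ on all of $D$.

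If $\mu_i(w\le t)\ge q$, keep $\mu$. Otherwise replace it by the convex combination of $\mu$ and $\nu$ for which this mass equals $q$. In both cases (13) holds and the invariant is preserved.

*Choosing the multiplier.* After all $99m$ pins, $\alpha+\eta\le0.01$. The pins confine each of $\mu_i(w'<w)$ and $\mu_i(w'\le w)$ to an interval of length $0.01$. They therefore determine $G_{\mu_i}$ to within $0.01$ everywhere.

Choose a profile $\mu^0$ obeying the pins, as a function of the pins alone. With one more query, find $b$ minimizing the minimum of $\Phi(\mu^0,\lambda)$ over multipliers supported on $b$. Return a minimizing $\lambda$. Comparison with the sparse multiplier for $\mu$ gives
$$\Phi(\mu,\lambda)\le\tfrac12+\alpha+\eta+0.02\le0.53.$$
If any step is undefined, the routine returns the zero multiplier. ∎

### 3) From sampled cells to all cells

**Lemma 3.** *Let $\pi$ be a distribution on the cells of $Y\subseteq D$, induced by an ensemble with loss at most $\varepsilon-2\delta$ on $D$. Perform $m$ independent runs. Each run draws $m$ cells independently from $\pi$ and applies Lemma 2. Let $Y'$ be the union of $Y$ and the supports of all returned multipliers. With probability at least $1-1/(4K)$, some ensemble $\rho$ has loss at most $\varepsilon+\delta$ on $D$ and satisfies*
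$$\rho(\mathrm{Pool}(Y'))+\mathrm{Ent}_{Y'}(\rho)-\mathrm{Ent}(\pi)\ge3/4.\tag{14}$$

*Proof:* Call a run successful if the hypotheses of Lemma 2 hold. Its cells can be generated by drawing $m$ parameters from the given ensemble. By (2) for the dual class and Markov's inequality, their average loss is at most $\varepsilon-\delta$ on $D$, except with probability $\delta/200$. Invalid answers contribute at most another $\delta/200$. So a run fails with probability at most $\delta/100$.

*Averaging a run.* For the analysis, attach to each successful run a pair $(\mu,\lambda)$ satisfying (12). Attach to each failed run an arbitrary profile and $\lambda=0$. For cells with $\pi(C)>0$, define
$$\pi(C)\bar\mu_C=\mathbb E\Big[\frac1m\sum_i\mathbf 1\{C_i=C\}\mu_i\Big],\qquad\bar\lambda=\mathbb E\lambda,\qquad\rho=\sum_C\pi(C)\bar\mu_C.$$
A run has finitely many outcomes, so $\rho$ is an ensemble. It induces $\pi$ and has loss at most $\varepsilon+0.02\delta$ on $D$. In particular,
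$$\mathbb E_{W\sim\rho}\,\mathrm{pen}_{\bar\lambda}(W)\le0.02.\tag{15}$$

Write $G_C=G_{\bar\mu_C}$, and let $w_C$ maximize $G_C-\mathrm{pen}_{\bar\lambda}$ on $C$. These parameters are deterministic. By linearity,
$$\sum_C\pi(C)G_C(w_C)=\mathbb E\,\frac1m\sum_iG_{\mu_i}(w_{C_i}).$$
The parameters $w_{C_i}$ are i.i.d. Applying (2) to the dual class and using $\lambda(D)\le1/\delta$, we get
$$\sum_C\pi(C)\,\mathrm{pen}_{\bar\lambda}(w_C)\ge\mathbb E\,\frac1m\sum_i\mathrm{pen}_\lambda(w_{C_i})-\frac\delta{200}.$$
This holds although $\lambda$ depends on the sampled cells, because (2) is uniform in $z$. Subtracting gives
$$\sum_C\pi(C)\max_{w\in C}\big[G_C(w)-\mathrm{pen}_{\bar\lambda}(w)\big]\le\mathbb E\Phi(\mu,\lambda)+\frac\delta{200}\le0.55.\tag{16}$$

*The penalty is nearly constant on the new cells.* From each of the $m$ runs, draw one point from $\delta\lambda$, assigning the missing mass to a dummy point at which all losses vanish. These points are i.i.d., and all but the dummy points lie in $Y'$. By (2) and Markov's inequality, their empirical losses are within $\delta/40$ of $\delta\sum_z\bar\lambda(z)\ell(w,z)$ for all $w$, except with probability $\delta/5\le1/(4K)$. On this event, $\mathrm{pen}_{\bar\lambda}$ varies by at most $0.05$ within each cell of $Y'$.

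*Progress.* Draw $W\sim\rho$. Let $C$ be its cell of $Y$, and let $V$ be the first parameter in its cell of $Y'$. Then (15) and (16) give $\mathbb EG_C(V)\le0.55+0.02+0.05$. Since $\mathbb EG_C(W)=1/2$,
$$\mathbb E[G_C(V)-G_C(W)]\le1/8.\tag{17}$$

Consider a new cell $C'\subseteq C$ with first parameter $w_0$. Put $P=\bar\mu_C(C')$ and $A=\bar\mu_C(w_0)$. For $w\in C'\setminus\{w_0\}$,
$$G_C(w_0)-G_C(w)\ge\tfrac12A+\bar\mu_C\big(\{w'\in C':w_0<w'<w\}\big)+\tfrac12\bar\mu_C(w).$$
Summing the right side with weights $\bar\mu_C(w)$ gives $P(P-A)/2$. Let $\sum^*$ denote summation over pairs $C'\subseteq C$ with weight $\pi(C)$. By (17), $\sum^*P(P-A)\le1/4$. Consequently,
$$\rho(\mathrm{Pool}(Y'))={\textstyle\sum^*}A\ge{\textstyle\sum^*}PA\ge{\textstyle\sum^*}P^2-\tfrac14,$$
$$\mathrm{Ent}_{Y'}(\rho)-\mathrm{Ent}(\pi)={\textstyle\sum^*}P\ln(1/P)\ge1-{\textstyle\sum^*}P^2.$$
Adding these inequalities proves (14). ∎

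### 4) The procedure

Start with $Y=\emptyset$. For $r=0,\dots,K$, perform the following steps, using only the first when $r=K$.

1. Apply Lemma 1 to distributions on $\mathrm{Pool}(Y)$, with $f_a(\pi)=\max_{z\in a}\ell(\pi,z)$, target $1/4$ and tolerance $1/12$. If a distribution is returned, output it and stop.
2. Apply Lemma 1 to distributions on the cells of $Y$, with target $4r\delta$, tolerance $\delta/2$, and
$$f_a(\pi)=\max_{p\text{ on }a}\ \sum_C\pi(C)\min_{w\in C}\ell(w,p).$$
3. Apply Lemma 3 to the returned $\pi$, with $\varepsilon=(4r+3)\delta$, and replace $Y$ by $Y'$.

Here $f_\emptyset=0$. If Step 2 reports infeasibility, or the loop ends without an output, output a fixed default ensemble.

Suppose that the answers in Steps 1 and 2 are valid and that the conclusion of Lemma 3 holds each time it is used. Any output of Step 1 then fits $D$. We claim that, at the start of round $r$, at least one of the following holds:

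- (a) an ensemble supported on $\mathrm{Pool}(Y)$ has loss at most $1/4$ on $D$;
- (b) an ensemble has loss at most $4r\delta$ on $D$ and satisfies $\mathrm{Ent}_Y\ge r/4$.

Realizability gives (b) for $r=0$. If Step 1 does not stop, then (a) fails, so (b) holds. Step 2 then returns $\pi$ with $\mathrm{Ent}(\pi)\ge r/4$. By (2), every distribution $p$ on $D$ satisfies
$$\sum_C\pi(C)\min_{w\in C}\ell(w,p)\le(4r+1)\delta.$$
By the minimax theorem, $\pi$ is induced by an ensemble with loss at most $(4r+1)\delta$ on $D$. Hence Lemma 3 applies.

The resulting $\rho$ has loss at most $4(r+1)\delta\le1/8$. By (14), either $\rho(\mathrm{Pool}(Y'))\ge1/2$ or the entropy increases by at least $1/4$. In the first case, conditioning on the pool gives (a). In the second, (b) holds for $r+1$. This proves the claim.

At $r=K$ we have $|Y|\le Kmk$, so (b) contradicts (11) and the Sauer–Shelah lemma. The procedure therefore outputs a fitting ensemble.

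For all data sets and all answers, the number and sizes of the queries are $K^{O(1)}=v^{O(1)}$. Choose $Q\le v^{O(1)}$ to be at least $k$, at least $20000m/\delta$, and at least four times the number of queries. Invalid answers in Steps 1 and 2 have total probability at most $1/4$. Failures of Lemma 3 have total probability at most $1/4$. ∎

## Appendix C: Proof of Theorem 1

*Composition.* Suppose that a $\gamma$-stable rule is followed by a $\gamma'$-stable rule chosen according to its output. Let $P,P'$ be the first-stage laws on $D$ and $D\setminus\{z\}$, and let $R,R'$ be the second-stage kernels. The triangle inequality through $P\otimes R'$ gives
$$h(P\otimes R,P'\otimes R')\le\big(\mathbb E_Ph^2(R,R')\big)^{1/2}+h(P,P').$$
By Minkowski's inequality over $z$, the combined rule is $(\sqrt\gamma+\sqrt{\gamma'})^2$-stable. Steps that do not access the data are $0$-stable, and post-processing cannot increase $h$.

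Answer the queries of Proposition 2 using Proposition 1 with $\zeta=1/Q$. The resulting output law $P_D$ is $\gamma$-stable, with
$$\gamma=Q^2(64Q^3)^7=v^{O(1)}.$$

*From stability to information.* Fix a supersample. Let $P_s$ be the output law on the set selected by $s\in\{0,1\}^n$, and let $P_{s,-i}$ be the law when the $i$th selected example is omitted. Omitting a repeated example does not change the set, so $\sum_ih^2(P_s,P_{s,-i})\le\gamma$.

Let $s^{(i)}$ be $s$ with bit $i$ flipped. Since $P_{s,-i}=P_{s^{(i)},-i}$, the triangle inequality gives
$$\mathbb E\sum_ih^2(P_S,P_{S^{(i)}})\le4\gamma.$$
The logarithmic Sobolev inequality on the cube [16] states that
$$\mathbb E\Big[f^2\ln\frac{f^2}{\mathbb Ef^2}\Big]\le\frac12\sum_i\mathbb E\big(f(S)-f(S^{(i)})\big)^2.$$
Apply it to $f(s)=\sqrt{P_s(\rho)}$ and sum over the outputs $\rho$. With $\bar P=\mathbb EP_S$, this gives
$$\mathbb E\,\mathrm{KL}(P_S\|\bar P)\le2\gamma.\tag{18}$$

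*Fitting with probability one.* On a realizable set $D$, let $\mathcal A$ repeat the procedure until its output fits $D$. On any other set, let it output a fixed ensemble $\rho_0$. This gives the first assertion of the theorem.

Let $A_s$ be the output law of $\mathcal A$, and let $P^\circ$ be the equal mixture of $\bar P$ and the point mass at $\rho_0$. For an unrealizable selection, $\mathrm{KL}(A_s\|P^\circ)\le\ln2$. For a realizable selection, Proposition 2 gives $A_s\le2P_s$. Therefore
$$\mathrm{KL}(A_s\|P^\circ)\le\ln4+2\sum_\rho P_s(\rho)\ln^+\frac{P_s(\rho)}{\bar P(\rho)}\le\ln4+\frac2e+2\,\mathrm{KL}(P_s\|\bar P).$$
Together with (18), this yields
$$\mathrm I\big(\mathcal A(\tilde z(S));S\big)\le\mathbb E\,\mathrm{KL}(A_S\|P^\circ)\le4\gamma+3\le v^c$$
for an absolute constant $c$. ∎
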